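# Black Box Variational Inference with Few Fixed Draws: Overfitting Recovers the Posterior Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic ADVI (DADVI) fits a mean-field normal approximation on one fixed set of $N$ Monte Carlo draws. It is regarded as a noisy substitute for the exact mean-field optimum, and so it is expected to underestimate posterior variances. We show that overfitting the draws can remove this bias. Suppose that a log-concave posterior in $D$ dimensions is within $\delta D$ of the mean-field family in *forward* Kullback–Leibler divergence. If $1\ll N\ll 1/\delta$, then unmodified DADVI recovers all but a vanishing fraction of the true marginal variances. No smoothness or conditioning is assumed, and the exact mean-field variances may all be wrong by an arbitrarily large factor. Both ends of the window are necessary. For regression with a normal prior and $K$ linear predictors, we bound the mean squared error by $KN/D$ up to a logarithm, uniformly over designs and log-concave likelihoods. In noiseless linear regression we find an exact transition at $D=2K(N-1)$. The results also disprove a published dimension-free guarantee for DADVI on normal posteriors.

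## 1 Introduction

Automatic differentiation variational inference (ADVI; Kucukelbir et al., 2017) approximates a posterior by minimizing the reverse Kullback–Leibler (KL) divergence, most often over products of normal distributions. Giordano, Ingram and Broderick (2024), henceforth GIB, replace the expectation in this objective with an average over $N$ draws that stay fixed during optimization. Their method, DADVI, uses $N=30$ by default, even with thousands of parameters.

Analyses of fixed-draw methods take the exact variational optimum as the target and count any departure from it as error. For variances, that target is poor. When the posterior is normal, the mean-field optimum reports the variance of each parameter *given all the others*, which can be far below its marginal variance. GIB therefore set the fitted variances aside and use linear response (Giordano et al., 2018), which takes a linear solve for each quantity of interest.

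We ask whether the exact optimum is the right description of the output. With many parameters and few draws, which variances does DADVI estimate?

There is reason to expect a different answer. The exact objective shrinks the variances because independent draws violate the constraints that the data place on combinations of parameters. DADVI only needs its own $N$ draws to satisfy those constraints. It has $D$ scale parameters with which to arrange this, and small adjustments to each may suffice.

We prove that this effect occurs for general log-concave posteriors, and that it leads to the correct marginal variances. The governing quantity is $\delta$, the forward KL divergence per coordinate from the posterior to the mean-field family. Uniformly over log-concave posteriors, DADVI recovers the marginal variances if and only if

$$N\to\infty\qquad\text{and}\qquad N\delta\to0 .$$

In this window, a method built on the reverse KL divergence finds the scales that minimize the forward KL divergence. Adding draws can then make the answer worse. Our guarantees are averages over coordinates, and the general rate inside the window does not match our lower bound.

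We fix notation in Section 2. Section 3 states the general theorem and its two ingredients. Section 4 gives a stronger bound for regression, treats normal posteriors, and shows that the window cannot be widened. We discuss earlier work in Section 5. The longer proofs are in the appendices.

## 2 Setup

Let the posterior be $\pi(\theta)\propto e^{-V(\theta)}$ on $\mathbb R^D$. Throughout, $V:\mathbb R^D\to(-\infty,\infty]$ is convex and lower semicontinuous, with $0<\int e^{-V}<\infty$. Such a $V$ grows at least linearly, and $\pi$ has finite entropy and moments. Let $s_d$ be the posterior standard deviation of $\theta_d$.

We write $\gamma$ for the standard normal law on $\mathbb R^D$, $\odot$ for the componentwise product, and $W_2$ for the quadratic Wasserstein distance. The symbols $C$ and $c_0$ denote positive universal constants that may change between lines.

The mean-field family $\mathcal Q$ consists of the laws $\mathcal N(\mu,\operatorname{diag}\sigma^2)$. Exact ADVI minimizes $\mathrm{KL}(q\|\pi)$ over $\mathcal Q$, and we call its scales $\sigma^*$. Define

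$$\delta(\pi):=\frac1D\min_{q\in\mathcal Q}\mathrm{KL}(\pi\|q).$$

This minimum is attained by matching the marginal means and variances of $\pi$.

Take $N\ge2$ independent draws $Z=(z_1,\dots,z_N)$ from $\gamma$. DADVI returns

$$(\hat\mu,\hat\sigma)\in\operatorname*{argmin}_{\mu\in\mathbb R^D,\ \sigma>0}\Big\{f(\mu,\sigma)-\sum_{d=1}^D\log\sigma_d\Big\},\qquad f(\mu,\sigma):=\frac1N\sum_{n=1}^NV(\mu+\sigma\odot z_n).$$

A minimizer exists almost surely by the growth of $V$, and $\hat\sigma$ is unique by strict convexity. We take any measurable choice of $\hat\mu$. We call $\hat\theta_n:=\hat\mu+\hat\sigma\odot z_n$ the *fitted draws*, and put $\hat f:=f(\hat\mu,\hat\sigma)$. Our measure of error compares $\hat\sigma$ with the truth:

$$\mathrm{err}_N(\pi):=\frac1D\sum_{d=1}^D\mathbb E\min\Big\{1,\ \log^2\frac{\hat\sigma_d}{s_d}\Big\}.$$

It will help to separate the size and shape of each coordinate of the draws. Let $H\subset\mathbb R^N$ be the subspace of vectors whose entries sum to zero. Write

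$$z_{nd}=\bar z_d+\sqrt N\,r_d\,u_{nd},$$

where $r_d>0$ and $u_d=(u_{nd})_{n\le N}$ is a unit vector in $H$. The $u_d$ are independent and uniform on the unit sphere of $H$, and $Nr_d^2\sim\chi^2_{N-1}$. The empirical standard deviation of the fitted draws in coordinate $d$ is $\hat s_d:=r_d\hat\sigma_d$.

Finally, we record an optimality condition that needs no derivatives. Suppose that $V-\frac\alpha2|\cdot|^2$ is convex, where $\alpha=0$ is allowed. Then, for all $\mu\in\mathbb R^D$ and $b\in[0,\infty)^D$,

$$\hat f+\sum_{d=1}^D\Big(\frac{b_d}{\hat\sigma_d}-1\Big)+\frac{\alpha}{2N}\sum_{n=1}^N|\mu+b\odot z_n-\hat\theta_n|^2\le f(\mu,b).\tag{1}$$

To see this, compare the optimum with $(1-\lambda)(\hat\mu,\hat\sigma)+\lambda(\mu,b)$. Bound $f$ there by convexity, divide by $\lambda$, and let $\lambda\downarrow0$. Setting $b_d=0$ costs only one unit in (1), although it makes the objective itself infinite.

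## 3 Recovering the marginal variances

DADVI is equivariant under shifts and positive rescalings of the coordinates, and $\delta(\pi)$ and $\mathrm{err}_N(\pi)$ are invariant under them. We call the posterior *standardized* if it has mean zero, every $s_d=1$, and $\mathbb E_\pi V=0$. In that case $\mathrm{KL}(\pi\|\gamma)=\delta(\pi)D$.

**Theorem 1.** *Let $\pi$ be any log-concave posterior. Put*

$$\varepsilon:=\frac1N+\big(N\delta(\pi)\big)^{1/4},\qquad\omega:=\varepsilon\log\frac1\varepsilon,$$

*and suppose that $\varepsilon\le1/8$. Then:*

*(a) $\mathrm{err}_N(\pi)\le C\omega$.*

*(b) $\big|\mathbb E\,\frac1N\sum_nV(\hat\theta_n)-\mathbb E_\pi V\big|\le C\sqrt\omega\,D$.*

*(c) If, in addition, $\pi$ is standardized and $V$ is $\alpha$-strongly convex, then the law $\hat\pi$ of a uniformly chosen fitted draw satisfies $W_2^2(\hat\pi,\pi)\le C(1+1/\alpha)\,\omega D$.*

The assumption has a direct Bayesian meaning. If the prior belongs to $\mathcal Q$, then $\delta(\pi)D\le\mathrm{KL}(\pi\|\text{prior})$. So it suffices that $N$ is large and that the information gained from the data is much less than $D/N$. A normal observation that shrinks one direction by a large factor adds only the logarithm of that factor to this quantity. The reverse KL divergence from the prior to the posterior grows with its square.

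The proof combines two facts. The first shows that the draws can be overfit, and the second limits the extent of the overfitting.

### 3.1 Overfitting the draws

One can usually make all $N$ draws acceptable to the posterior by freezing a few coordinates and leaving the rest almost unchanged.

**Proposition 2.** *Let $\nu$ be any law on $\mathbb R^D$ with $\mathrm{KL}(\nu\|\gamma)\le\delta D$, and let $0<t\le1/2$. Jointly with $Z$, one can define a random vector $c\in\mathbb R^D$ and a random set $S\subset\{1,\dots,D\}$ such that*

$$\mathbb E|S|\le\frac{2\sqrt{N\delta}}{t}\,D,\qquad\mathbb E|c|^2\le(2t+4\delta)D,$$

*and the following holds for $b:=(1-t)\mathbf 1_{S^c}$. For every $n$ and every lower semicontinuous convex $\varphi:\mathbb R^D\to(-\infty,\infty]$ that is bounded below,*

$$\mathbb E\,\varphi(c+b\odot z_n)\le\mathbb E_\nu\varphi .$$

The same $c$ and $S$ serve all the draws, so $(c,b)$ can be used in (1). See Appendix A for the proof.

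The idea is as follows. We find corrections $v_n$, carrying little information about $Z$, such that both $c+((1-t)z_n+v_n)$ and $c-((1-t)z_n+v_n)$ have law $\nu$. Since the information is small, the same corrections also work for a second set of draws $Z'$, obtained from $Z$ by reversing the signs of most coordinates. Averaging the first expression at $Z$ with the second at $Z'$ cancels the corrections exactly.

### 3.2 The limits of overfitting

Conversely, the fitted draws cannot be more spread out than the posterior while attaining its average log density.

**Proposition 3.** *Let $\pi$ be standardized, $0<\varepsilon\le1/8$ and $N\ge1/\varepsilon$. Then $|\hat f|\le D$ almost surely, and*

$$\sum_{d=1}^D\mathbb E\log\max\{\varepsilon,\hat s_d\}\le\mathbb E\hat f+C\varepsilon\log(1/\varepsilon)\,D .$$

This bound holds for every value of $\delta(\pi)$. See Appendix B for the proof.

*Proof sketch for Theorem 1.* Up to errors of order $\omega D$, inequality (1) and Proposition 2 give $\mathbb E\hat f\le\mathbb E\sum_{d\notin S}(1-1/\hat\sigma_d)$. Proposition 3 gives $\mathbb E\hat f\ge\mathbb E\sum_{d\notin S}\log\hat\sigma_d$. But $\log\sigma\ge1-1/\sigma$, with equality only at $\sigma=1$. So most $\hat\sigma_d$ must be close to one. Appendix C has the full proof. ∎

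## 4 Consequences in high dimensions

We now look at particular models. They show how far DADVI can be from the exact optimum, and where its advantage ends.

### 4.1 High dimensional regressions

Suppose that the prior is standard normal and that the likelihood depends on $K$ linear predictors:

$$V(\theta)=\tfrac12|\theta|^2+\ell(X\theta),\qquad X\in\mathbb R^{K\times D},\qquad\ell:\mathbb R^K\to\mathbb R\ \text{convex}.\tag{2}$$

Examples include linear, logistic, Poisson and quantile regression with $K$ observations. Here we obtain a better rate than in Theorem 1, and it holds however informative the observations are.

**Theorem 4.** *In model (2), let $k:=K(N-1)\le D$. Then*

$$\frac1D\sum_{d=1}^D\mathbb E(\hat s_d-s_d)^2\le18\,\frac kD\log\frac{4D}k .$$

*Proof sketch.* Stationarity places the vector $(1/\hat s_d-\hat s_d)_d$ in a random subspace of dimension at most $k$. The law of this subspace is invariant under coordinate sign changes, and a sign change replaces $\hat s_d$ by $1/\hat s_d$. A subspace of such small dimension therefore cannot shrink most coordinates. Convexity of $\ell$ gives $\sum_d\hat s_d^2\le D$, which rules out inflation. Appendix D has the full proof. ∎

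Since $\hat\sigma_d=\hat s_d/r_d$, the reported scales differ from $\hat s_d$ only by known factors $1+O_p(N^{-1/2})$.

### 4.2 High dimensional normals

For a normal posterior with precision matrix $A$, the exact optimum is $\sigma^*_d=A_{dd}^{-1/2}$.

**Example 1.** Let $A=I+3\,\mathbf 1\mathbf 1^\top$. Then $\sigma_d^*=1/2$ in every dimension, whereas $s_d^2=1-3/(1+3D)\to1$. Theorem 4 applies with $K=1$. By exchangeability, $\hat s_d\to1$ in probability for each $d$ as $D\to\infty$ with $N$ fixed. Hence $\hat\sigma_d^{-2}$ converges in law to $\chi^2_{N-1}/N$.

**Remark 1.** Proposition 1 of GIB states that $\hat\sigma_d^{-2}-(\sigma_d^*)^{-2}=O_p(N^{-1/2})$ for normal posteriors, with constants free of $D$. Its proof asserts that $\hat\sigma_d^{-2}\sim A_{dd}\,\chi^2_{N-1}/N$. Example 1, where $A_{dd}=4$, contradicts both claims. The proof replaces the objective by another with the same law at each fixed $\sigma$. The joint laws over $\sigma$ differ, so the minimizers need not have the same law. The exactness of linear response for normal posteriors, also proved by GIB, is unaffected.

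The next example has a likelihood of full rank, so it requires Theorem 1.

**Example 2.** Let $D$ be a power of two, and let $O$ be an orthogonal matrix with entries $\pm D^{-1/2}$. Take

$$A=I+\lambda\,O\operatorname{diag}(1,2^{-2},\dots,D^{-2})\,O^\top,\qquad\lambda=D^{3/2}.$$

Comparing sums with integrals gives

$$\delta(\pi)\le\frac1{2D}\sum_j\log\Big(1+\frac\lambda{j^2}\Big)\le2D^{-1/4},\qquad1-s_d^2=\frac1D\sum_j\frac\lambda{\lambda+j^2}\le2D^{-1/4}.$$

Every true variance tends to one, while every exact mean-field variance is at most $D/\lambda=D^{-1/2}$. Nonetheless, $\mathrm{err}_N(\pi)\to0$ whenever $1\ll N\ll D^{1/4}$.

In this example, a member of $\mathcal Q$ with roughly correct variances has $\mathbb E_qV-\mathbb E_\pi V$ of order at least $D^{3/2}$. The fitted draws have an expected discrepancy of $o(D)$, by Theorem 1(b). They thus combine two properties that no mean-field normal has. An evidence lower bound computed on fresh draws would rank this fit far below the exact optimum.

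For nearly noiseless linear regression, we can locate the transition exactly.

**Proposition 5.** *In model (2), take $\ell(x)=\frac\lambda2|x-y|^2$ and $D\ge K$, and suppose that any $K$ columns of $X$ are linearly independent. Let $\lambda\to\infty$ with $Z$ fixed. Then $\sigma^*\to0$. With probability*

$$\mathbb P\big\{\mathrm{Binomial}(D-1,\tfrac12)\ge K(N-1)\big\},$$

*every $\hat\sigma_d$ stays bounded away from zero. With the remaining probability, $\hat\sigma\to0$.*

*Proof.* Let $x_d\neq0$ be column $d$ of $X$. The first claim follows from $A_{dd}=1+\lambda|x_d|^2$.

Put $w_d:=x_d\otimes u_d\in\mathbb R^K\otimes H$, a space of dimension $k=K(N-1)$. Parameterize the draws by their empirical means and standard deviations. The objective separates, and $\hat s$ minimizes

$$\tfrac12|h|^2+\tfrac\lambda2\Big|\sum_dh_dw_d\Big|^2-\sum_d\log h_d\qquad\text{over }h>0.\tag{3}$$

Almost surely, any $k$ or fewer of the $w_d$ are linearly independent. Indeed, up to positive factors, their Gram determinant is a polynomial in $Z$. It is nonzero when the indices are split into at most $N-1$ groups of size at most $K$, and each group is given its own basis vector of $H$.

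Suppose that the origin lies in the convex hull of the $w_d$. A nonnegative relation among them involves at least $k+1$ vectors, which span the space. It can therefore be perturbed to a relation with all coefficients positive. So the minimum of (3) is bounded above uniformly in $\lambda$, which confines $\hat s$ to a compact subset of $(0,\infty)^D$.

Otherwise, there is a $\kappa>0$ with $|\sum_dh_dw_d|\ge\kappa|h|$ for all $h\ge0$. Stationarity of (3) under dilation gives $\lambda|\sum_d\hat s_dw_d|^2\le D$, so $\hat s\to0$.

For $D$ vectors in general position in $\mathbb R^k$, exactly $2\sum_{j<k}\binom{D-1}j$ choices of signs place them in an open half-space through the origin (Wendel, 1962; Cover, 1965). The $w_d$ are independent and symmetric, so the stated probability follows. ∎

With the default $N=30$, the transition is at $D\approx58K$. Well above it, Theorem 4 shows that the fitted variances are also accurate.

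### 4.3 Recovery fails outside the window

Let $R(N,\delta)$ be the supremum of $\mathrm{err}_N(\pi)$ over all dimensions and all log-concave $\pi$ with $\delta(\pi)\le\delta$.

**Theorem 6.** *For all $N\ge2$ and $\delta>0$,*

$$R(N,\delta)\ge c_0\Big(\frac1N+\min\{1,N\delta\}\Big).$$

*Consequently, along any sequence of pairs $(N,\delta)$, we have $R(N,\delta)\to0$ if and only if $N\to\infty$ and $N\delta\to0$.*

*Proof.* For $\pi=\gamma$ we have $\hat\sigma_d=1/r_d$. The error is positive for every $N$, and the central limit theorem for $\chi^2_{N-1}$ shows that it is at least $c_0/N$. It remains to obtain the second term for $N\ge9$.

Let $B=\lfloor(N-1)/4\rfloor$, so that $B\ge\max\{2,N/8\}$. Take $D=\max\{B,\lceil4/\delta\rceil\}$ and $w=1/24$. Let $\pi$ be $\gamma$ conditioned on the slab

$$|\theta_1+\dots+\theta_B|\le w\sqrt B .$$

The slab has normal measure at least $w/2$, so $\mathrm{KL}(\pi\|\gamma)\le\log48\le\delta D$. Also, $s_d^2\ge1-1/B\ge1/2$.

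All fitted draws lie in the slab. The empirical variance of $\sum_{d\le B}\hat\sigma_dz_{nd}$ over $n$ is therefore at most $w^2B$. Equivalently, $|G\hat\sigma_{1:B}|^2\le Nw^2B$, where $G$ is an $(N-1)\times B$ matrix of independent standard normals.

The least singular value of $G$ is at least $\sqrt{N-1}-\sqrt B-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=\sqrt{N-1}/4$. With probability at least $1-e^{-1/4}>1/5$, we obtain

$$\frac1B\sum_{d\le B}\hat\sigma_d^2\le\frac{16N}{N-1}w^2\le18w^2 .$$

On this event, at least half of these coordinates satisfy $\hat\sigma_d/s_d\le6\sqrt2\,w<1/e$. Hence

$$\mathrm{err}_N(\pi)\ge\frac B{10D}\ge\frac1{10}\min\Big\{1,\frac{N\delta}{64}\Big\}.$$

The final assertion follows from this bound and Theorem 1. ∎

## 5 Related work

The closest work is GIB, which proposes the estimator, and Burroni et al. (2023), which studies the same approximation with growing sample sizes. The latter detects overfitting by comparing training draws with fresh ones, and increases $N$ until the difference is negligible. Both follow the theory of sample average approximation (Shapiro et al., 2021, Chapter 5) in taking the exact optimum as the goal. To our knowledge, no earlier result shows that a fixed-draw fit can be consistent for posterior variances when that optimum is not.

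Margossian and Saul (2023) quantify mean-field variance shrinkage for normal targets, and Margossian et al. (2024) compare the variances selected by different divergences. Mukherjee and Sen (2021) and Lacker et al. (2022) prove that exact mean-field approximations are accurate in high dimensions when interactions are weak. The latter work requires strong log-concavity and controls the error by the sum of squared mixed second derivatives of $V$. That sum is of order $D^2$ in Example 1, and no guarantee for the exact optimum could give the right variances there. Other methods reduce shrinkage by changing the objective, for example through importance weighting (Domke and Sheldon, 2018). We leave the objective unchanged.

Our proofs borrow several ideas. Cancelling a low-entropy quantity by subtracting two nearly opposite sign vectors is the partial coloring method of Beck (1981) and Spencer (1985). Giannopoulos (1997) gives a version for symmetric convex sets, and a recent preprint (arXiv:2612.29273) treats certain thin and asymmetric sets. Proposition 2 differs in that the resulting signs must agree with the given draws, and one center must serve all the draws. Lemma 7 below is an entropy form of Borell's (1982) reverse hypercontractivity. Proposition 3 is in the spirit of information bounds on overfitting (Russo and Zou, 2016). The sum bounded in Appendix D is that of Shtarkov (1987).

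## 6 Conclusion

The number of draws in DADVI affects what the method estimates, as well as how precisely. For log-concave posteriors near the mean-field family in forward KL divergence, a moderate number of draws recovers the marginal variances, and a very large number can lose them. We determined the window in which recovery holds uniformly.

Several questions remain. The dependence on $N\delta$ lies between the first power in Theorem 6 and the fourth root in Theorem 1. The constants in Theorem 1 are not tuned to give numerical guarantees at $N=30$, and we have not run experiments. An average over coordinates also does not protect any particular parameter, so linear response remains appropriate for a few prespecified quantities. Choosing $N$ from the data so as to land inside the window is open.

## Appendix A. Proof of Proposition 2

We write $I(\cdot\,;\cdot)$ for mutual information and use two transport inequalities.

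- **Talagrand (1996).** Every law $\nu$ on $\mathbb R^D$ satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.
- **Marton (1986).** Every law $p$ on $\{\pm1\}^D$ can be coupled with the uniform law $U$ so that the expected Hamming distance is at most $\sqrt{D\,\mathrm{KL}(p\|U)/2}$.

Optimal couplings can be chosen measurably in any conditioning variable (Villani, 2009, Corollary 5.22).

**Lemma 7.** *Let $\Gamma_\rho$ be the law of jointly normal vectors $x,y\sim\gamma$ with cross-covariance $\rho I$, where $|\rho|<1$. Suppose that $k_i:=\mathrm{KL}(\nu_i\|\gamma)$ is finite for $i=1,2$. Then some coupling $P$ of $\nu_1$ and $\nu_2$ satisfies*

$$\mathrm{KL}(P\|\Gamma_\rho)\le\frac{k_1+k_2}{1-|\rho|}.$$

*Proof.* Draw $(x,y)\sim\Gamma_\rho$. Using independent randomness, generate $x'\sim\nu_1$ from $x$ and $y'\sim\nu_2$ from $y$ by $W_2$-optimal couplings. Let $P$ be the law of $(x',y')$.

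The log density of $\Gamma_\rho$ relative to $\gamma\otimes\gamma$ is $\kappa-Q$, where $\kappa$ is a constant and

$$Q(x,y)=\frac{|x|^2-2\rho\,x^\top y+|y|^2}{2(1-\rho^2)}-\frac{|x|^2+|y|^2}2\le\frac{|\rho|}{1-|\rho|}\cdot\frac{|x|^2+|y|^2}2 .$$

By data processing, $I(x';y')\le I(x;y)=\kappa-\mathbb EQ(x,y)$. Hence

$$\begin{aligned}\mathrm{KL}(P\|\Gamma_\rho)&=I(x';y')+k_1+k_2-\kappa+\mathbb EQ(x',y')\\&\le k_1+k_2+\mathbb E[Q(x',y')-Q(x,y)].\end{aligned}$$

Expand the quadratic $Q$ about $(x,y)$. The gradient $\nabla_xQ=\rho(\rho x-y)/(1-\rho^2)$ has conditional mean zero given $(x,x')$. Likewise, $\nabla_yQ$ has conditional mean zero given $(y,y')$. So the linear terms vanish, and the last expectation equals $\mathbb EQ(x'-x,y'-y)$. By Talagrand's inequality, this is at most $|\rho|(k_1+k_2)/(1-|\rho|)$. ∎

**Step 1: a common center.** Apply Lemma 7 with both marginals equal to $\nu$ and $\rho=-(1-2t)$. We obtain a pair $(\theta^+,\theta^-)$ whose divergence from $\Gamma_\rho$ is at most $\delta D/t$. Define $(c,x)$ by

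$$\theta^\pm=c\pm\sqrt{1-t}\,x .$$

Under $\Gamma_\rho$, the vectors $c/\sqrt t$ and $x$ would be independent standard normals. Let $\nu_c$ be the conditional law of $x$ given $c$. The chain rule gives

$$\mathrm{KL}\big(\mathrm{law}(c/\sqrt t)\,\|\,\gamma\big)+\mathbb E\,\mathrm{KL}(\nu_c\|\gamma)\le\delta D/t .$$

By Talagrand's inequality, $\mathbb E|c|^2\le t\big(\sqrt D+\sqrt{2\delta D/t}\big)^2\le(2t+4\delta)D$.

**Step 2: corrections with little information.** Given $c$, apply Lemma 7 to $\gamma$ and $\nu_c$ with $\rho=\sqrt{1-t}$. Since $1-\rho\ge t/2$, we obtain a pair $(z,x)$ whose conditional divergence from $\Gamma_\rho$ is at most $2\,\mathrm{KL}(\nu_c\|\gamma)/t$. Put

$$v:=\sqrt{1-t}\,x-(1-t)z .$$

Under $\Gamma_\rho$, the vectors $z$ and $v$ would be independent. Mutual information is at most the divergence from any product law, so $I(z;v\mid c)\le2\delta D/t^2$.

Take $N$ conditionally independent copies $(z_n,v_n)$ given $c$. The conditional law of $Z$ is $\gamma^{\otimes N}$, so $Z$ has the required law and is independent of $c$. Moreover,

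$$c\pm\big((1-t)z_n+v_n\big)\sim\nu\quad\text{for each sign and each }n,\tag{4}$$

and

$$I(Z;c,v_{1:N})=N\,I(z;v\mid c)\le2N\delta D/t^2 .$$

**Step 3: cancelling the corrections.** Let $\xi_d:=\operatorname{sign}(z_{1d})$ and $\zeta_n:=\xi\odot z_n$. Then $\xi$ is uniform and independent of $\zeta_{1:N}$. Let $T:=(\zeta_{1:N},c,v_{1:N})$, and let $p_T$ be the conditional law of $\xi$ given $T$. We have

$$\mathbb E\,\mathrm{KL}(p_T\|U)=I(\xi;c,v_{1:N}\mid\zeta_{1:N})\le I(Z;c,v_{1:N}).$$

The image of $p_T$ under negation has the same divergence from $U$. Apply Marton's inequality to both laws, and glue the couplings along $U$. This yields $\xi'$, also with conditional law $p_T$, for which the set $S:=\{d:\xi'_d=\xi_d\}$ satisfies

$$\mathbb E|S|\le\mathbb E\sqrt{2D\,\mathrm{KL}(p_T\|U)}\le\frac{2\sqrt{N\delta}}t\,D .$$

Put $z'_n:=\xi'\odot\zeta_n$. Then $(Z',c,v_{1:N})$ has the same law as $(Z,c,v_{1:N})$, and $(z_n-z_n')/2=\mathbf 1_{S^c}\odot z_n$. Therefore

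$$c+b\odot z_n=\tfrac12\big[c+(1-t)z_n+v_n\big]+\tfrac12\big[c-(1-t)z'_n-v_n\big].$$

By (4), each bracket has law $\nu$. Convexity of $\varphi$ completes the proof. ∎

## Appendix B. Proof of Proposition 3

Fix a point $y$ with $V(y)<\infty$, and let $\theta\sim\pi$ and $0<\tau<1$. A change of variables, convexity, and $\mathbb E_\pi V=0$ give

$$\begin{aligned}\mathrm{KL}\big(\mathrm{law}((1-\tau)y+\tau\theta)\,\|\,\pi\big)&=\mathbb EV((1-\tau)y+\tau\theta)+D\log\tfrac1\tau\\&\le(1-\tau)V(y)+D\log\tfrac1\tau .\end{aligned}\tag{5}$$

The left side is nonnegative. Dividing by $1-\tau$ and letting $\tau\uparrow1$ recovers the known bound $V\ge-D$ (Bobkov and Madiman, 2011). Inequality (1) at $(\mu,b)=(0,0)$ gives $\hat f\le V(0)+D$, and $V(0)\le0$ by Jensen's inequality. Hence $|\hat f|\le D$.

Now take independent posterior draws $\theta_1,\dots,\theta_N$, independent of $Z$, and set

$$Y_n:=(1-\varepsilon)\hat\theta_n+\varepsilon\theta_n .$$

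We bound the information that $Y=(Y_n)_n$ carries about the directions $u_d$ from above and below.

**Upper bound.** The $u_d$ are independent functions of $Z$. Together with (5), this gives

$$\sum_dI(Y;u_d)\le I(Y;Z)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid Z)\,\|\,\pi^{\otimes N}\big)\le N(1-\varepsilon)\mathbb E\hat f+ND\log\tfrac1\varepsilon .\tag{6}$$

**Lower bound.** Project $N^{-1/2}(Y_{nd})_n$ onto $H$. The result is

$$y_d=(1-\varepsilon)\hat s_du_d+\varepsilon e_d,$$

where $e_d$ has a density on $H$, is independent of $Z$, and satisfies $\mathbb E|e_d|^2\le1$.

Let $A_d$ be the uniform measure of the spherical cap $\{u:u^\top y_d\ge u_d^\top y_d\}$. If $Y$ and $u_d$ were independent, $A_d$ would be uniform on $(0,1)$, and $A_d^{-(1-1/N)}$ would have mean $N$. The Donsker–Varadhan inequality therefore gives

$$I(Y;u_d)\ge\Big(1-\frac1N\Big)\,\mathbb E\log\frac1{A_d}-\log N .$$

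Put $R_d:=\varepsilon|e_d|/((1-\varepsilon)\hat s_d)$. If $R_d<1$, the angle between $y_d$ and $u_d$ is at most $\arcsin R_d$. On a sphere of dimension $m=N-2$, the measure of a cap of angle $\arcsin R$ is proportional to

$$\int_0^R\frac{x^{m-1}\,dx}{\sqrt{1-x^2}}\le R^m\int_0^1\frac{x^{m-1}\,dx}{\sqrt{1-x^2}} .$$

Thus $A_d\le\min\{1,R_d\}^{N-2}$.

Write $\log_+=\max\{0,\log\}$. The function $x\mapsto\log_+(1/x)$ is convex and nonincreasing, and $\mathbb E|e_d|\le1$. Apply Jensen's inequality given $Z$, and use $(1-1/N)(N-2)\ge N-3$. We obtain

$$\begin{aligned}I(Y;u_d)&\ge(N-3)\,\mathbb E\log_+\frac{(1-\varepsilon)\hat s_d}\varepsilon-\log N\\&\ge(N-3)\Big(\mathbb E\log\max\{\varepsilon,\hat s_d\}+\log\frac{1-\varepsilon}\varepsilon\Big)-\log N .\end{aligned}$$

**Combining the bounds.** Summing over $d$ and using (6) gives

$$\sum_d\mathbb E\log\max\{\varepsilon,\hat s_d\}\le\frac{N(1-\varepsilon)}{N-3}\,\mathbb E\hat f+D\Big(\frac{3\log(1/\varepsilon)+\log N}{N-3}+\log\frac1{1-\varepsilon}\Big).$$

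Since $1/N\le\varepsilon\le1/8$, the coefficient of $\mathbb E\hat f$ is within $C\varepsilon$ of one, and $(\log N)/N\le\varepsilon\log(1/\varepsilon)$. The claim now follows from $|\hat f|\le D$. ∎

## Appendix C. Proof of Theorem 1

We may assume that $\pi$ is standardized. Apply Proposition 2 with $\nu=\pi$, $t=\varepsilon$ and $\varphi=V$. Since $N\delta(\pi)\le\varepsilon^4$, we obtain

$$\mathbb E|S|\le2\varepsilon D,\qquad\mathbb E|c|^2\le6\varepsilon D,\qquad\mathbb Ef(c,b)\le0 .$$

Define

$$x_d:=\frac{1-\varepsilon}{\hat\sigma_d},\qquad\Delta:=\frac1N\sum_n\mathbb E|c+b\odot z_n-\hat\theta_n|^2 .$$

Inequality (1) holds simultaneously for all $(\mu,b)$, so it applies to the random pair $(c,b)$. It gives

$$\mathbb E\hat f+\frac\alpha2\Delta\le\mathbb E\sum_{d\notin S}(1-x_d)+2\varepsilon D,\tag{7}$$

where the term in $\Delta$ is omitted if $\alpha=0$. In particular, $\mathbb E\sum_{d\notin S}x_d$ is finite. Together with Proposition 3, this shows that the logarithms below are integrable.

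Next, Proposition 3 gives

$$\mathbb E\hat f\ge\mathbb E\sum_{d\notin S}(\log\hat\sigma_d+\log r_d)-\mathbb E|S|\log\frac1\varepsilon-C\omega D .$$

To remove the $r_d$, note that

$$\mathbb E\log r_d\ge-\tfrac12\log\mathbb Er_d^{-2}=-\tfrac12\log\frac N{N-3}.$$

Also, $\log r_d\le1+(r_d^2-1)^2$ and $\mathbb E(r_d^2-1)^2\le2/N$. Hence

$$\mathbb E\sum_{d\notin S}\log r_d\ge\sum_d\mathbb E\log r_d-\mathbb E|S|-\frac{2D}N\ge-C\varepsilon D .$$

Since $\log\hat\sigma_d=\log(1-\varepsilon)-\log x_d$, we conclude that

$$\mathbb E\hat f\ge-\mathbb E\sum_{d\notin S}\log x_d-C\omega D .\tag{8}$$

Let $g(x):=x-1-\log x\ge0$. Combining (7) and (8) yields

$$\mathbb E\sum_{d\notin S}g(x_d)+\frac\alpha2\Delta\le C\omega D .\tag{9}$$

**Part (a).** We have $g(x)\ge\frac13\min\{1,\log^2x\}$, so

$$\min\{1,\log^2\hat\sigma_d\}\le6g(x_d)+2\log^2(1-\varepsilon).$$

Sum this over $d\notin S$ and apply (9). The coordinates in $S$ contribute at most $\mathbb E|S|\le2\varepsilon D$.

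**Part (b).** Both $(1-x)_+$ and $\log_+x$ are at most $\sqrt{2g(x)}$. By Cauchy–Schwarz and (9),

$$\mathbb E\sum_{d\notin S}\sqrt{2g(x_d)}\le C\sqrt\omega\,D .$$

Now (7) bounds $\mathbb E\hat f$ from above, and (8) bounds it from below.

**Part (c).** By (9), $\Delta\le C\omega D/\alpha$. Let $q_d:=\frac1N\sum_nz_{nd}^2$. Then $q_d\le2+(q_d-1)^2$ and $\mathbb E(q_d-1)^2=2/N$, so

$$\frac1N\sum_n\mathbb E|c+b\odot z_n-z_n|^2\le2\,\mathbb E|c|^2+2\varepsilon^2D+2\,\mathbb E\sum_{d\in S}q_d\le C\varepsilon D .$$

Coupling $\hat\theta_n$ with $z_n$, for a uniformly chosen $n$, gives $W_2^2(\hat\pi,\gamma)\le C(1+1/\alpha)\omega D$. Talagrand's inequality gives $W_2^2(\gamma,\pi)\le2\varepsilon D$, and the triangle inequality finishes the proof. ∎

## Appendix D. Proof of Theorem 4

**Stationarity.** Parameterize the draws as $\theta_{nd}=m_d+\sqrt N\,h_du_{nd}$. Up to a constant, the objective is

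$$\tfrac12|m|^2+\tfrac12|h|^2+\frac1N\sum_n\ell(X\theta_n)-\sum_d\log h_d,$$

and its minimizer is $(\hat m,\hat s)$, where $\hat m$ is the average of the fitted draws. Let $x_d$ be column $d$ of $X$. Since $\ell$ is finite and convex, there are subgradients $g_n\in\partial\ell(X\hat\theta_n)$ such that

$$\frac1{\hat s_d}-\hat s_d=t_d:=\frac1{\sqrt N}\sum_nu_{nd}\,x_d^\top g_n .$$

Thus $t_d=\langle w_d,y\rangle$, where $w_d:=x_d\otimes u_d$ and $y$ is a single vector in the $k$-dimensional space $\mathbb R^K\otimes H$.

By the subgradient inequality and Jensen's inequality,

$$D-|\hat s|^2=\sum_d\hat s_dt_d=\frac1N\sum_ng_n^\top X(\hat\theta_n-\hat m)\ge\frac1N\sum_n\ell(X\hat\theta_n)-\ell(X\hat m)\ge0 .$$

It follows that $\sum_d(1-\hat s_d)^2\le2\sum_d(1-\hat s_d)$.

Let $h(t)$ be the positive root of $1/h-h=t$, and put $p(t):=1/(1+h(t))$. The function $p$ is an increasing bijection from $\mathbb R$ to $(0,1)$. Since $h(-t)=1/h(t)$, it satisfies $p(t)+p(-t)=1$. Moreover,

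$$\log(2p(t))=-\log\frac{1+h(t)}2\ge\frac{1-h(t)}2 .$$

Therefore

$$\sum_d(1-\hat s_d)^2\le4\sup_y\ \log\prod_d2p(\langle w_d,y\rangle).\tag{10}$$

**Counting.** Multiplying the $w_d$ by independent uniform signs does not change their joint law. Apply Jensen's inequality over these signs. The expectation of the supremum in (10) is then at most $\mathbb E\log\Lambda$, where

$$\Lambda:=\sum_{\xi\in\{\pm1\}^D}\sup_y\prod_dp(\xi_d\langle w_d,y\rangle).$$

Let $M:=\lceil D/k\rceil\le2D/k$. Group the vectors $y$ according to the integers $j_d:=\lfloor Mp(\langle w_d,y\rangle)\rfloor$, for $d\le D$. These integers are determined by membership in at most $DM$ affine half-spaces of a $k$-dimensional space. So the number of groups is at most

$$\sum_{i\le k}\binom{DM}i\le\Big(\frac{eDM}k\Big)^k .$$

Within a group, $p(\langle w_d,y\rangle)\le(j_d+1)/M$ and $p(-\langle w_d,y\rangle)\le1-j_d/M$. These two bounds sum to $1+1/M$. Hence

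$$\Lambda\le\Big(\frac{eDM}k\Big)^k\Big(1+\frac1M\Big)^D\le\Big(\frac{2e^2D^2}{k^2}\Big)^k\le\Big(\frac{4D}k\Big)^{2k},$$

and (10) gives

$$\mathbb E\sum_d(1-\hat s_d)^2\le8k\log\frac{4D}k .$$

**The true variances.** Since $V$ is $1$-strongly convex, the posterior covariance is at most $I$ (Brascamp and Lieb, 1976). The projection of $\theta$ onto $\ker X$ is standard normal under $\pi$, so this covariance has trace at least $D-K$. Therefore

$$\sum_d(1-s_d)^2\le\sum_d(1-s_d^2)\le K\le k .$$

Combining the last two displays gives

$$\mathbb E\sum_d(\hat s_d-s_d)^2\le16k\log\frac{4D}k+2k\le18k\log\frac{4D}k .\qquad∎$$
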